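\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\mathrm{TF}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vz}{\bm{z}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\sT}{\mathsf{T}}
\newlist{steps}{enumerate}{1}
\setlist[steps]{label=\textbf{Step \arabic*:},wide=0pt}
\allowdisplaybreaks

\title{Optimal Context Length for Automatic Domain Adaptation\\ by Transformers}
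\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer can decide in context whether a domain adaptation problem calls for importance weighting or for a feature-based method. This paper determines, up to constant factors, how long the context must be. Suppose that the source density is Lipschitz in $d$ dimensions, and that either the density ratio is at most $B$ or the source density vanishes on a set of target mass at least $\eps$. Given $n'\gtrsim1/\eps$ unlabeled target points, the necessary and sufficient number of source points has order
\[
\frac{(B/\eps)^{d+1}}{\log^{2d+1}\bigl(2+\min\{n'\eps,\,B/\eps\}\bigr)}.
\]
A three-layer Transformer attains this bound, and no procedure of any kind improves on it. The result extends to H\"older densities and rests on a multiscale version of the polynomial method.
\end{abstract}

\section{Introduction}

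Unsupervised domain adaptation (UDA) builds a predictor for a target domain from labeled source data and unlabeled target data. Instance-based methods do so by weighting the source data with an estimated density ratio \citep{shimodaira,kanamori}. Feature-based methods look for a representation shared by the two domains \citep{ganin}. The first family needs the source to cover the target, while the second does not use a density ratio. Since there are no target labels to validate on, the choice between them has to be made by comparing the two input distributions.

In-context learning offers a way to automate this choice. \citet{bai} showed that a Transformer can run a test on its context and then execute the algorithm that the test indicates. \citet{hataya} carried this idea to UDA. They constructed Transformers for importance-weighted learning (IWL) and for domain adversarial neural networks (DANN), and then a three-layer Transformer that selects between them. Their selection theorem (Theorem~3 there) gives error $\eps$ with probability $1-1/n'-O(\eps)$, under a Lipschitz assumption and the condition $n'\ge\eps^{-3}\log n'$ on the target sample size. Its proof thresholds a kernel estimate of the source density that is uniformly $\eps$-accurate. In dimension $d$, the bound used for this purpose \citep{jiang} asks for order $\eps^{-(d+2)}\log(1/\eps)$ source points. Minimax optimality of in-context learning has since been established for nonparametric regression \citep{kim,ching}. To our knowledge, neither a better upper bound nor a lower bound is known for the selection problem.

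Work on other statistical problems suggests that uniform density estimation is wasteful here. A $\beta$-H\"older density can be estimated from $n$ points with accuracy $n^{-\beta/(\beta+d)}$, up to logarithms, where it is close to zero \citep{patschkowski}. Polynomial approximation \citep{lepski,cai} saves a further logarithm in estimating and testing the support size of a discrete distribution \citep{valiant,wu,ferreira}, and the optimal testing rate was found recently \citep{wang,bao}. The closest work in technique is that of \citet{han} on entropy estimation. They combine polynomial approximation with smoothing at one bandwidth and obtain the rate $(n\log n)^{-\beta/(\beta+d)}$. This is optimal when smoothness is measured in $L^p$ with $2\le p<\infty$. For H\"older densities their lower bound is only $(n\log^{1+2d/\beta}n)^{-\beta/(\beta+d)}$, so their bounds leave the logarithmic factor open for exactly the class that concerns us.

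This paper shows that the smaller of these two scales governs algorithm selection, and that a Transformer reaches it. The contributions are the following.
\begin{enumerate}[leftmargin=*]
\item We construct a three-layer Transformer that returns the prediction of the correct algorithm exactly, with high probability (Theorem~\ref{thm:upper}). For Lipschitz densities and a fixed bound on the density ratio, it detects uncovered target mass $\eps$ from a context of length $O(\eps^{-(d+1)}/\log^{2d+1}(1/\eps))$.
\item We prove a matching lower bound for all procedures (Theorem~\ref{thm:lower}). The two theorems determine the whole trade-off between the source and target sample sizes.
\item The main technical contribution is a polynomial in the averages of the density over a chain of nested cells, with a different degree at each scale (Lemma~\ref{lem:poly}). It gains $2d+1$ logarithms in the Lipschitz case, whereas the single-bandwidth rate above corresponds to one.
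\end{enumerate}

\section{Preliminary}

\subsection{Unsupervised Domain Adaptation}

\begin{description}[leftmargin=0pt]
\item[Setup.] Inputs lie in $[0,1]^d$, and labels lie in a compact subset of $\R$. The source and target input distributions are $P_S$ and $P_T$, with densities $p_S$ and $p_T$. We observe independent i.i.d.\ samples $\gD_S=\{(\vx_i^S,y_i^S)\}_{i=1}^n$ and $\gD_T=\{\vx_i^T\}_{i=1}^{n'}$, together with an independent query $\vx_*\sim P_T$. Put $N=n+n'$.

\item[Candidate Methods.] IWL estimates $p_T/p_S$ and minimizes the correspondingly weighted source loss. DANN trains a classifier on features that a domain discriminator fails to separate. Their predictions at the query are $\hat f^{\mathrm{IWL}}(\vx_*)$ and $\hat f^{\mathrm{DANN}}(\vx_*)$. The inner workings of the two methods play no role below.

\item[Selection Rule.] We use the rule of \citet{hataya}, read up to null sets:
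\[
\hat f^{\mathrm{ICUDA}}(\vx_*)=
\begin{cases}
\hat f^{\mathrm{IWL}}(\vx_*)&\text{if }P_T(p_S=0)=0,\\
\hat f^{\mathrm{DANN}}(\vx_*)&\text{otherwise.}
\end{cases}
\]
\end{description}

\subsection{In-context Learning}

\begin{description}[leftmargin=0pt]
\item[Setup.] The data are encoded as in \citet{hataya}. The input matrix $\bm H$ has columns
\[
\vh_i=[\vx_i,y_i,t_i,s_i,1,\bm0]\in\R^D,\qquad 1\le i\le N+1.
\]
The flags $(t_i,s_i)$ equal $(1,1)$ for source points, $(0,1)$ for target points and $(0,0)$ for the query. The label coordinate $y_i$ is zero except at source points.

\item[Transformer.] We use the architecture of \citet{bai} and \citet{hataya}. Let $\sigma(u)=\max\{u,0\}$. A layer applies an attention block and then an MLP block:
\[
\vh_i\mapsto \vh_i+\frac1{N+1}\sum_{\text{heads }a}\ \sum_{l=1}^{N+1}\sigma(\langle \bm Q_a\vh_i,\bm K_a\vh_l\rangle)\bm V_a\vh_l,
\qquad
\vh_i\mapsto\vh_i+\bm W_2\sigma(\bm W_1\vh_i).
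\]
The hidden width is the number of rows of $\bm W_1$. The output $\tf^*(\bm H)$ is the label coordinate of the query after the last layer.
\end{description}

\section{Optimal Algorithm Selection by Transformers}

This section formulates selection as a problem with a margin and constructs a Transformer that solves it.

\subsection{Setup and Notation}

Fix $d\ge1$, $\beta\in(0,1]$, $L\ge9$ and $U\ge4$. Let $\gP$ be the set of pairs $(p_S,p_T)$ such that
\[
|p_S(\vx)-p_S(\vx')|\le L\|\vx-\vx'\|_\infty^\beta\quad\text{for all }\vx,\vx',
\qquad p_T\le U.
\]
The Lipschitz case is $\beta=1$. The target density need not be continuous, and $U$ will affect only the size of the weights.

\begin{definition}
For $B\ge2$ and $\eps\in(0,1)$, the \emph{covered} and \emph{uncovered} pairs are
\[
\gP_0=\Bigl\{(p_S,p_T)\in\gP:\int(p_T-Bp_S)_+\le\frac{\eps}{100}\Bigr\},
\qquad
\gP_1=\bigl\{(p_S,p_T)\in\gP:P_T(p_S=0)\ge\eps\bigr\}.
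\]
\end{definition}

The task is to choose IWL on $\gP_0$ and DANN on $\gP_1$. The two classes are disjoint. The first contains all pairs in $\gP$ with density ratio at most $B$, and it tolerates a small violation of that bound. Every pair in $\gP$ for which $\hat f^{\mathrm{ICUDA}}$ uses IWL lies in $\gP_0$ once $B$ is large enough, by dominated convergence. Every other pair lies in $\gP_1$ once $\eps$ is small enough. Section~\ref{sec:lower} shows that some margin is unavoidable. The answer is expressed through
\begin{equation}\label{eq:nstar}
\kappa=\min\Bigl\{n'\eps,\frac B\eps\Bigr\},
\qquad
n_*=\frac{(B/\eps)^{1+d/\beta}}{\log^{1+2d/\beta}(2+\kappa)}.
\end{equation}

\subsection{In-context Selection}

As in the proof of \citet[Theorem~3]{hataya}, we first suppose that the query token already carries two candidate predictions in two spare coordinates. We call them $f_0$ (for IWL) and $f_1$ (for DANN).

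\begin{theorem}\label{thm:upper}
There is a constant $C_0=C_0(d,\beta,L)$ with the following property. Fix $B\ge2$, $R\ge1$ and $\eps,\delta\in(0,1)$, and suppose that
\[
\kappa\ge C_0\qquad\text{and}\qquad n\ge C_0n_*.
\]
Then there exists a three-layer Transformer such that, for each $\chi\in\{0,1\}$ and each pair in $\gP_\chi$, with probability at least $1-\exp(-\kappa^{1/5})-\delta$,
\[
\tf^*(\bm H)=f_\chi\qquad\text{for all labels, all queries and all }f_0,f_1\in[-R,R].
\]
Its number of heads and its dimension $D$ are at most $C_0\log\log\kappa$. Its hidden width is at most $C_0N^{5/4}$, and its weights are at most $(NUR/\delta)^{C_0}$ in absolute value.
\end{theorem}

To compare with earlier work, take $\beta=1$, fix $B$, and let $n'=\lceil\eps^{-3/2}\rceil$. The sufficient context length changes from order $\eps^{-(d+2)}\log(1/\eps)$ to order
\[
\eps^{-(d+1)}/\log^{2d+1}(1/\eps).
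\]
In both expressions, $\eps$ is the scale at which small values of $p_S$ are told apart from zero. The output of the selector is now exact. The failure probability is at most $\exp(-\eps^{-1/10})+\delta$ in place of $1/n'+O(\eps)$, and decreasing $\delta$ costs no data.

The selector can be appended to any Transformer that computes the two candidates. If width is not a concern, three layers also suffice for the whole pipeline.

\begin{corollary}\label{cor:raw}
Assume the conditions of Theorem~\ref{thm:upper}. Suppose that $\hat f^{\mathrm{IWL}}(\vx_*)$ and $\hat f^{\mathrm{DANN}}(\vx_*)$ are continuous in $(\gD_S,\gD_T,\vx_*)$ and invariant under permutations within each sample. For every $\eta>0$, there is a three-layer Transformer with $O(\log\log\kappa)$ heads that reads only the raw data and has the following property. With the probability in Theorem~\ref{thm:upper}, its output is within $\eta$ of $\hat f^{\mathrm{IWL}}(\vx_*)$ for pairs in $\gP_0$, and within $\eta$ of $\hat f^{\mathrm{DANN}}(\vx_*)$ for pairs in $\gP_1$.
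\end{corollary}

The hypothesis holds when each method takes finitely many full-batch projected gradient steps from a fixed initialization, with continuous models and gradients. The context length does not depend on $\eta$.

\subsubsection*{Proof Outline}

We give each target point a score whose expectation is of constant order where $p_S$ vanishes and at most $\eps/(100Bp_S)$ elsewhere. A single score is very noisy, but the average score separates the two classes. Complete proofs are in Appendix~\ref{app:upper}.

\begin{steps}
\item \textbf{Multiscale polynomial approximation.}
For an integer $k\ge4$, put
\[
F(\lambda)=e^{-\lambda/2}\frac{\sin\sqrt{k\lambda}}{\sqrt{k\lambda}},
\qquad J=\lceil2\log_2k\rceil,
\qquad r_j=\bigl\lceil30k2^{-j}+\log(8k)+j\bigr\rceil\quad(0\le j\le J).
\]
Then $F(0)=1$ and $F(\lambda)^2\le\min\{1,1/(k\lambda)\}$ for $\lambda>0$. The function $F^2$ is a damped Fej\'er kernel in $\sqrt\lambda$; Fej\'er polynomials are used for discrete support testing by \citet{bao}. We wish to evaluate $F$ at a point value of the rescaled density, while the data give access only to averages over cells. Large cells cause bias, and high powers of averages over small cells cause variance. The next lemma uses all cell sizes at once and spends little degree on the small cells.

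\begin{lemma}\label{lem:poly}
There is a polynomial $Q(z_0,\dots,z_J)$, of degree at most $r_j$ in $z_j$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The coefficient of $\vz^\alpha$ in $Q^2$ is at most $e^{2k}3^{|\alpha|}/\alpha!$ in absolute value.
\item Let $\lambda_0,\dots,\lambda_J,\lambda\ge0$, and put $z_0=\lambda_0$ and $z_j=\lambda_j-\lambda_{j-1}$ for $j\ge1$. If $|z_j|\le4^{1-j}k$ for $j\ge1$ and $|\lambda-\lambda_J|\le4^{-J}k$, then
\[
|e^{-z_0/2}Q(\vz)-F(\lambda)|\le1/k,\qquad |Q(\vz)|\le e^{13k+z_0/12}.
\]
\end{enumerate}
\end{lemma}

\item \textbf{Score construction.}
Let
\[
b=\lceil4^{1/\beta}\rceil,\qquad m=\bigl\lceil(nL/k)^{1/(d+\beta)}\bigr\rceil,\qquad K=m^d.
\]
For $0\le j\le J$, partition $[0,1]^d$ into the grid of cubes of side $1/(mb^j)$, assigning an interior grid point on each axis to the interval on its right. Let $I_j(\vx)$ be the level-$j$ cube containing $\vx$, and let $S_j(\vx)$ be the number of source points in it. Write $\bm S(\vx)=(S_0(\vx),\dots,S_J(\vx))$. The subscript $\Poi$ indicates that the source sample is replaced by a Poisson process of intensity $np_S$. This replacement is used only in the analysis.

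\begin{lemma}\label{lem:score}
There is $A=A(d,\beta)\ge1$ such that for every $k\ge4$ there are an integer $\Gamma\le Ak$ and a function $G$, not depending on $p_S$, with the following properties. Writing $\bar G(\vx)=\E_{\Poi}G(\bm S(\vx))$, we have
\begin{enumerate}[label=(\roman*)]
\item $|G(\bm S)|\le e^{Ak}\one(S_0\le\Gamma)$;
\item $k^{-2}\Pr_{\Poi}(S_0(\vx)\le\Gamma)\le\bar G(\vx)\le2$;
\item $\bar G(\vx)\ge1/2$ whenever $p_S(\vx)=0$;
\item $p_S(\vx)\bar G(\vx)\le AK/(nk)$.
\end{enumerate}
\end{lemma}

\item \textbf{Score aggregation.}
Target points in one level-$0$ cube have correlated scores, so we use a simpler score in cubes that contain many of them. Set
\[
k=\Bigl\lfloor\frac{\log\kappa}{16A}\Bigr\rfloor,\qquad M_0=\frac{n'\eps}{\sqrt\kappa},\qquad\tau=\kappa^{1/4}.
\]
Let $M(\vx)$ be the number of points of $\gD_T$ in $I_0(\vx)$, and define
\begin{equation}\label{eq:stat}
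g(\vx)=\begin{cases}G(\bm S(\vx))&\text{if }M(\vx)\le M_0,\\ \one(S_0(\vx)\le\tau)&\text{if }M(\vx)>M_0,\end{cases}
\qquad T=\frac1{n'}\sum_{i=1}^{n'}g(\vx_i^T).
\end{equation}

\begin{lemma}\label{lem:test}
Assume the conditions of Theorem~\ref{thm:upper}. With probability at least $1-\exp(-\kappa^{1/5})$, we have $T\le\eps/5$ if the pair is in $\gP_0$, and $T\ge3\eps/10$ if it is in $\gP_1$.
\end{lemma}

\item \textbf{Transformer implementation.}
The first layer locates each point in the grids, the second counts and scores, and the third averages and selects.

\begin{lemma}\label{lem:tf}
Assume the conditions of Theorem~\ref{thm:upper}. There is a three-layer Transformer of the size stated there such that, for each pair in $\gP$, on an event of probability at least $1-\delta$ that depends only on the $N$ context inputs,
\[
\tf^*(\bm H)=f_1+\sigma(u+f_0-f_1)-\sigma(u),\qquad u=40R\Bigl(\frac14-\frac T\eps\Bigr).
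\]
\end{lemma}
\end{steps}

If $T\le\eps/5$, then $u\ge2R$ and the output is $f_0$. If $T\ge3\eps/10$, then $u\le-2R$ and the output is $f_1$. Theorem~\ref{thm:upper} therefore follows from Lemmas~\ref{lem:test} and~\ref{lem:tf}.

\section{Limits of Automatic Algorithm Selection}\label{sec:lower}

We now show that the sample sizes in Theorem~\ref{thm:upper} cannot be reduced. A \emph{selector} is any measurable, possibly randomized, function $\hat\chi(\gD_S,\gD_T,\vx_*)\in\{0,1\}$. Labels follow an arbitrary fixed conditional law given the input.

\begin{theorem}\label{thm:lower}
There is $c_0=c_0(d,\beta)>0$ with the following property. Let $B\ge2$, $0<\eps\le c_0$ and $n,n'\ge1$. If $n'\le c_0/\eps$ or $n\le c_0n_*$, then every selector satisfies
\[
\max_{\chi\in\{0,1\}}\ \sup_{(p_S,p_T)\in\gP_\chi}\Pr(\hat\chi\ne\chi)\ge\frac25.
\]
This remains true if $p_T$ is required to be $\beta$-H\"older with constant $B+8$ and the pairs in $\gP_0$ are required to satisfy $p_T\le Bp_S$ everywhere.
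\end{theorem}

Three consequences follow. First, for small $\eps$ the optimal total context length has order
\[
(B/\eps)^{1+d/\beta}/\log^{1+2d/\beta}(B/\eps).
\]
The lower bound holds because $\kappa\le B/\eps$, and the upper bound follows by taking $n'=\lceil\eps^{-1}\sqrt{B/\eps}\rceil$. Second, unlabeled target points can replace source points. Multiplying the minimal target sample size $1/\eps$ by a large factor $\kappa\le B/\eps$ divides the required source sample size by order $\log^{1+2d/\beta}\kappa$, and further target points change only the constant.

Third, a margin is necessary. Fix $n$ and $n'$, take $B=2$ and $\beta=1$, and let $\eps\to0$. Then no selector reliably identifies the branch of $\hat f^{\mathrm{ICUDA}}$ for all pairs of $10$-Lipschitz densities. The statement of \citet[Theorem~3]{hataya} has no explicit margin, so it should not be read as a guarantee that is uniform over distributions. In their proof, a threshold and a bounded-density assumption on the test statistic take the place of one.

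\subsubsection*{Proof Outline}

We use moment matching in the manner of \citet{lepski} and \citet{wu}, embedded in a smooth density by disjoint bumps as in \citet{han}. To capture the dependence on $n'$, the source contains two kinds of bumps under both hypotheses, and the hypothesis determines which kind the target occupies. Complete proofs are in Appendix~\ref{app:lower}.

\begin{steps}
\item \textbf{Moment matching.} The following is a version of a standard construction.

\begin{lemma}\label{lem:moments}
Let $k\ge1$ be an integer, $a>0$ and $H=(k^2+1)a$. There are probability measures $\nu_0$ on $[a,H]$ and $\nu_1$ on $\{0\}\cup[a,H]$ whose first $k$ moments agree, and for which $\nu_1(\{0\})\ge2/5$.
\end{lemma}

\item \textbf{Construction of indistinguishable domains.} We draw the heights of the two kinds of bumps from $\nu_0$ and $\nu_1$. Only bumps that receive a target point carry information about the hypothesis, and each carries exponentially little in $k$.

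\begin{lemma}\label{lem:priors}
If $c_0$ is small enough, $\eps\le c_0$ and $n\le c_0n_*$, then there are two priors on $\gP$ with the following properties. Under both, $p_T$ is $\beta$-H\"older with constant $B+8$. Under prior $0$, we always have $p_T\le Bp_S$. Under prior $1$, the pair lies in $\gP_1$ with probability at least $9/10$. The two induced laws of $(\gD_S,\gD_T,\vx_*)$ are within $1/10$ in total variation.
\end{lemma}
\end{steps}

\section{Conclusion and Discussion}

We determined the source and target sample sizes needed to choose between instance-based and feature-based adaptation, including the logarithmic factors, and showed that three Transformer layers attain them. The construction averages noisy evidence across the target sample and never forms a uniformly accurate density estimate. It is natural to ask whether the multiscale expansion also closes the H\"older gap of \citet{han} for entropy estimation.

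\begin{description}[leftmargin=0pt]
\item[Limitations.] The results concern what a Transformer can represent. We do not show that pre-training finds these weights, and we report no experiments. The constants are large, and the weights depend on the sample sizes and on $(\beta,L,U,B,\eps)$. Smoothness $\beta>1$ is not treated. Finally, optimality refers to the coverage criterion: lack of coverage does not by itself imply that DANN has small target risk.
\end{description}

\appendix
\section{Proofs}

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $(d,\beta,L)$, and not on $C_0$ or $c_0$. In the proof of Lemma~\ref{lem:score} and in Appendix~\ref{app:lower}, they do not depend on $L$ either. We write $\rho=B/\eps$.

Two elementary bounds are used repeatedly. For $x\ge0$ and an integer $r\ge0$,
\begin{equation}\label{eq:exptail}
\sum_{l\ge r}\frac{x^l}{l!}\le e^{-r}\sum_{l\ge r}\frac{(ex)^l}{l!}\le e^{ex-r}.
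\end{equation}
If $X$ is binomial or Poisson with mean $\nu$, Markov's inequality for $2^{-X}$ and $2^X$ gives
\begin{equation}\label{eq:tails}
\Pr(X\le t)\le2^te^{-\nu/2},\qquad\Pr(X\ge t)\le2^{-t}e^{\nu}.
\end{equation}

\subsection{In-context Selection}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
\leavevmode
\begin{steps}
\item \textbf{(Derivative bounds)}
The function $\varphi(t)=\sin\sqrt t/\sqrt t$ is entire. For $t\ge0$,
\[
\varphi^{(r)}(t)=\frac{(-1)^r}{4^rr!}\int_0^1(1-u^2)^r\cos(u\sqrt t)\,du.
\]
This is clear for $r=0$, and the induction step consists of differentiating and integrating by parts. Hence, for every $\theta>0$ and $\lambda\ge0$,
\begin{equation}\label{eq:deriv}
\Bigl|\frac{d^r}{d\lambda^r}\varphi(k\lambda)\Bigr|\le\frac{k^r}{r!}\le e^{k/\theta}\theta^r,
\qquad
|F^{(r)}(\lambda)|\le e^{k/\theta}\bigl(\theta+\tfrac12\bigr)^r.
\end{equation}
The second bound follows from the first by the Leibniz rule, which also gives $|F'(\lambda)|\le k+1/2$.

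\item \textbf{(Definition of $Q$)}
Consider the entire function
\[
\Psi(\vz)=e^{z_0/2}F(z_0+\dots+z_J)=e^{-(z_1+\dots+z_J)/2}\varphi\bigl(k(z_0+\dots+z_J)\bigr).
\]
Let $\sT_j$ delete from a power series all monomials of degree greater than $r_j$ in $z_j$, and set $Q=\sT_0\sT_1\cdots\sT_J\Psi$. By the first bound in \eqref{eq:deriv} at $\lambda=0$, the coefficients of $\Psi$, and hence those of any truncation, are bounded in absolute value by the coefficients of
\begin{equation}\label{eq:majorant}
e^{k/\theta}\exp\Bigl(\theta z_0+\bigl(\theta+\tfrac12\bigr)\sum_{j\ge1}z_j\Bigr).
\end{equation}
With $\theta=1$, the coefficients of $Q^2$ are thus dominated by those of $e^{2k}\exp(3\sum_jz_j)$. This proves (a).

Now let $\vz$ be as in (b). Then
\begin{equation}\label{eq:ztail}
\sum_{i\ge j}|z_i|\le\tfrac{16}3\,4^{-j}k\qquad(j\ge1).
\end{equation}
With $\theta=1/12$, \eqref{eq:majorant} gives $|Q(\vz)|\le\exp(12k+z_0/12+7k/9)$. This proves the second inequality in (b).

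\item \textbf{(Truncation error)}
We truncate the finest scale first, which gives the telescoping sum
\[
F(\lambda_J)-e^{-z_0/2}Q(\vz)=\sum_{j=0}^JE_j,
\qquad E_j=e^{-z_0/2}\bigl[(\mathrm{Id}-\sT_j)\sT_{j+1}\cdots\sT_J\Psi\bigr](\vz).
\]
For $j\ge1$ we have the identity of entire functions
\[
e^{-z_0/2}\sT_{j+1}\cdots\sT_J\Psi=\sum_{\alpha}F^{(|\alpha|)}(z_0+\dots+z_j)\prod_{i>j}\frac{z_i^{\alpha_i}}{\alpha_i!},
\]
where $\alpha=(\alpha_i)_{i>j}$ ranges over $0\le\alpha_i\le r_i$. Apply Taylor's theorem in $z_j$ to each term. The Lagrange remainder involves $F^{(|\alpha|+r_j+1)}$ at a point between $\lambda_{j-1}$ and $\lambda_j$. This point is nonnegative, so \eqref{eq:deriv} applies. We choose $\theta=2^j$, so that $\theta+1/2\le2\theta$, and obtain
\begin{align*}
|E_j|&\le e^{k/\theta}\frac{(2\theta|z_j|)^{r_j+1}}{(r_j+1)!}\exp\Bigl(2\theta\sum_{i>j}|z_i|\Bigr)
\le\exp\Bigl(\frac k\theta-r_j+2e\theta\sum_{i\ge j}|z_i|\Bigr)\\
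&\le\exp(30k2^{-j}-r_j)\le\frac{e^{-j}}{8k}.
\end{align*}
Here we used \eqref{eq:exptail}, \eqref{eq:ztail} and $1+32e/3<30$. For $j=0$, \eqref{eq:majorant} with $\theta=1/12$ and \eqref{eq:exptail} give
\[
|E_0|\le e^{-z_0/2}e^{13k}\sum_{l>r_0}\frac{(z_0/12)^l}{l!}\le e^{13k-r_0}\le\frac1{8k}.
\]
Thus $\sum_j|E_j|\le1/(4k)$. Finally, $4^J\ge k^4$, so $|F(\lambda)-F(\lambda_J)|\le(k+1/2)k^{-3}\le1/(2k)$. This completes the proof of (b).\qedhere
\end{steps}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Put $\Gamma=2\sum_jr_j$. The choice of degrees gives
\begin{equation}\label{eq:budget}
\sum_{j=0}^J(j+1)r_j\le120k+C\log^3k\le Ck,
\end{equation}
and in particular $\Gamma\le Ck$. Fix $\vx$, write $I_j=I_j(\vx)$, and set
\[
\lambda=np_S(\vx)/K,\qquad\lambda_j=b^{jd}nP_S(I_j).
\]
Thus $\lambda_j$ is the average of $np_S/K$ over $I_j$. The oscillation of this function on $I_j$ is at most $nLm^{-d-\beta}b^{-j\beta}\le4^{-j}k$. The cubes are nested, so the hypotheses of Lemma~\ref{lem:poly}(b) hold. We also have $|\lambda-\lambda_0|\le k$.

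\begin{steps}
\item \textbf{(An unbiased estimator)}
Let $\psi_0=\one_{I_0}$, and let $\psi_j=b^{jd}\one_{I_j}-b^{(j-1)d}\one_{I_{j-1}}$ for $j\ge1$. Then $z_j=n\int\psi_j\,dP_S$ and $|\psi_j|\le b^{jd}$. Given a multi-index $\alpha$ with $|\alpha|=r$, let $j_1,\dots,j_r$ list each index $j$ exactly $\alpha_j$ times. If $I_0$ contains exactly $r$ source points $X_1,\dots,X_r$, define
\[
\hat z_\alpha=\sum_{\pi}\prod_{l=1}^r\psi_{j_l}(X_{\pi(l)}),
\]
where $\pi$ ranges over the permutations of $\{1,\dots,r\}$. For $r=0$ this expression equals $1$. If $S_0\ne r$, define $\hat z_\alpha=0$.

In the Poisson model, $S_0=r$ has probability $e^{-\lambda_0}\lambda_0^r/r!$. Given this event, the points are i.i.d.\ with $\E\psi_j(X_l)=z_j/\lambda_0$. Therefore $\E_{\Poi}\hat z_\alpha=e^{-\lambda_0}\vz^\alpha$, and this identity also holds when $\lambda_0=0$. Write $Q^2=\sum_\alpha q_\alpha\vz^\alpha$ and set
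\[
G=\sum_\alpha q_\alpha\hat z_\alpha+k^{-2}\one(S_0\le\Gamma).
\]
On $I_l\setminus I_{l+1}$, where $I_{J+1}=\emptyset$, the function $\psi_j$ is a constant determined by $j$ and $l$. Hence $G$ is a fixed function of $\bm S(\vx)$. Its mean is
\begin{equation}\label{eq:mean}
\bar G(\vx)=e^{-\lambda_0}Q(\vz)^2+k^{-2}\Pr\nolimits_{\Poi}(S_0\le\Gamma).
\end{equation}

\item \textbf{(Size of the estimator)}
Only multi-indices with $\alpha_j\le2r_j$ for all $j$ occur in $Q^2$. Hence $G=0$ when $S_0>\Gamma$. For these multi-indices, $|\hat z_\alpha|\le|\alpha|!\,b^{2d\sum_jjr_j}$. The multinomial theorem and $\sum_j2^{-j-1}\le1$ give
\[
\sum_{|\alpha|=r,\ \alpha_j\le2r_j}\frac{r!}{\alpha!}
\le2^{2\sum_j(j+1)r_j}\sum_{|\alpha|=r}\frac{r!}{\alpha!}\prod_j2^{-(j+1)\alpha_j}
\le2^{2\sum_j(j+1)r_j}.
\]
By Lemma~\ref{lem:poly}(a) and \eqref{eq:budget},
\[
|G|\le1+e^{2k}\,3^\Gamma\,b^{2d\sum_jjr_j}\,2^{2\sum_j(j+1)r_j}\le e^{Ck}.
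\]
This proves (i).

\item \textbf{(Size of the mean)}
By \eqref{eq:mean} and Lemma~\ref{lem:poly}(b), we have $\bar G\le(1+1/k)^2+k^{-2}\le2$. The lower bound in (ii) is immediate from \eqref{eq:mean}. If $\lambda=0$, then $\bar G\ge(1-1/k)^2\ge1/2$, which is (iii).

Claim (iv) says that $\lambda\bar G\le A/k$. If $\lambda\le4(27k+\Gamma)$, then
\[
\lambda\bar G\le2\lambda F(\lambda)^2+3\lambda/k^2\le C/k.
\]
Otherwise, Lemma~\ref{lem:poly}(b), \eqref{eq:tails} and $\lambda_0\ge\lambda-k$ give
\[
\bar G\le e^{26k-5\lambda_0/6}+2^\Gamma e^{-\lambda_0/2}\le2e^{27k+\Gamma-\lambda/2}\le2e^{-\lambda/4}\le64/\lambda^2.
\]
In this case $\lambda\bar G\le64/\lambda\le1/k$. It remains to take $A$ larger than the constants above.\qedhere
\end{steps}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Call a quantity \emph{negligible} if it is at most $C\exp(-c\kappa^{1/4})$. For large $C_0$, a sum of a bounded number of negligible quantities is at most $\exp(-\kappa^{1/5})$.

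In this proof, ``cube'' means level-$0$ cube. The source and target counts of a cube $I$ are $S_I$ and $M_I$. Call $I$ \emph{crowded} if $M_I>M_0$. Write $T=T_1+T_2$, where $T_2$ collects the terms of \eqref{eq:stat} from crowded cubes.

\begin{steps}
\item \textbf{(The parameters)}
For large $C_0$ we have $k\ge4$, $k\ge c\log(2+\kappa)$, $e^{Ak}\le\kappa^{1/16}$ and $M_0\ge\sqrt\kappa$. Since $\rho^{d/\beta}\ge\rho\ge\kappa$, we also have
\begin{equation}\label{eq:nlarge}
n\ge n_*\ge\rho\kappa^{7/8}.
\end{equation}
In particular $nL/k\ge1$, so $K\le C(n/k)^{d/(d+\beta)}$. It follows that
\[
\frac K{nk}\le C\bigl(nk^{1+2d/\beta}\bigr)^{-\beta/(d+\beta)}\le C\,C_0^{-\beta/(d+\beta)}\rho^{-1}.
\]
Enlarging $C_0$, we obtain
\begin{equation}\label{eq:key}
\frac{ABK}{nk}\le\frac\eps{100}.
\end{equation}
The bound on $K$ implies $K\le C(n/K)^{d/\beta}$, and \eqref{eq:key} implies $n/K\ge\kappa/k$. Since $2^\Gamma\le\kappa^{1/16}$, the quantity $\zeta=K2^\Gamma e^{-n/(4K)}$ is negligible.

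\item \textbf{(Concentration in the Poisson model)}
Condition on the target sample, and put
\[
\mu=\frac1{n'}\sum_{i:\,M(\vx_i^T)\le M_0}\bar G(\vx_i^T)\ge0,\qquad t=\frac\mu4+\frac\eps{40},\qquad v=\eps\kappa^{-1/4}.
\]
In the Poisson model, $T_1=\sum_IY_I$ is a sum of independent contributions from the uncrowded cubes, and its mean is $\mu$. By Lemma~\ref{lem:score}(i), $|Y_I|\le e^{Ak}M_0/n'\le v$. By (i) and (ii),
\[
\E_{\Poi}Y_I^2\le\frac{M_0}{n'}e^{2Ak}\frac{M_I}{n'}\Pr\nolimits_{\Poi}(S_I\le\Gamma)
\le\frac{M_0}{n'}e^{2Ak}k^2\,\E_{\Poi}Y_I\le v\,\E_{\Poi}Y_I,
\]
where the last step uses $k^2e^{2Ak}\le e^{4Ak}\le\kappa^{1/4}$. As $\mu\le4t$, Bernstein's inequality gives
\[
\Pr\nolimits_{\Poi}(|T_1-\mu|>t)\le2\exp\Bigl(-\frac{t^2}{2(v\mu+2vt/3)}\Bigr)\le2e^{-t/(10v)}\le2e^{-\kappa^{1/4}/400}.
\]

\item \textbf{(Return to a fixed sample size)}
Let $\Omega$ be the union of the cubes with $P_S(I)\le1/(2K)$, and put $p=P_S(\Omega)\le1/2$. Let $T_1'$ be the part of $T_1$ that comes from these cubes. By \eqref{eq:tails}, in either model all other cubes have $S_I>\Gamma$ except with probability $\zeta$. On that event $T_1'=T_1$.

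The variable $T_1'$ depends only on the source points in $\Omega$. Given their number, these points have the same law in both models. For $0\le j\le n$ and $p>0$, Stirling's formula gives
\[
\frac{\Pr(\Bin(n,p)=j)}{\Pr(\Poi(np)=j)}=\frac{\Pr(\Poi(n(1-p))=n-j)}{\Pr(\Poi(n)=n)}\le\frac C{\sqrt{1-p}}\le C.
\]
So every event determined by $T_1'$ is at most $C$ times as likely for the actual sample as in the Poisson model; this is trivial if $p=0$. Consequently, for the actual sample,
\begin{equation}\label{eq:conc}
\frac34\mu-\frac\eps{40}\le T_1\le\frac54\mu+\frac\eps{40}
\end{equation}
fails with probability at most $\zeta+C(\zeta+2e^{-\kappa^{1/4}/400})$. This is negligible, uniformly in the target sample.

\item \textbf{(Uncovered pairs)}
Let the pair lie in $\gP_1$, and put $Z=\{p_S=0\}$. Let $w_1$ be the fraction of the target sample that lies in $Z$ and in an uncrowded cube. Let $w_2$ be the fraction that lies in $Z$ and in a crowded cube. Since $n'\eps\ge\kappa$, the Chernoff bound shows that $w_1+w_2\ge0.9\eps$ except with negligible probability. Lemma~\ref{lem:score}(ii) and (iii) give $\mu\ge w_1/2$.

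A cube that meets $Z$ has $nP_S(I)\le k$, so $\Pr(S_I>\tau)\le2^{-\tau}e^k$ by \eqref{eq:tails}. Condition on the target sample, and apply Markov's inequality to the number of points counted by $w_2$ whose cube has $S_I>\tau$. All terms of $T_2$ are nonnegative, so $T_2\ge w_2/2$ except with probability $2^{1-\tau}e^k$, which is negligible. Together with \eqref{eq:conc}, this yields
\[
T\ge\tfrac38(w_1+w_2)-\eps/40\ge0.3125\,\eps.
\]

\item \textbf{(Covered pairs)}
Let the pair lie in $\gP_0$. By Lemma~\ref{lem:score}(ii), (iv) and \eqref{eq:key},
\[
\int\bar Gp_T\le B\int\bar Gp_S+2\int(p_T-Bp_S)_+\le0.03\,\eps.
\]
The variables $\bar G(\vx_i^T)$ are i.i.d.\ in $[0,2]$, and $\mu$ is at most their average. By the Chernoff bound, $\mu\le0.04\eps$ except with negligible probability. Then \eqref{eq:conc} gives $T_1\le0.075\eps$.

To bound $T_2$, let $E$ be the union of the cubes with $P_T(I)>2BP_S(I)$. We have
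\[
P_T(E)\le BP_S(E)+\eps/100\le P_T(E)/2+\eps/100,
\]
so $P_T(E)\le0.02\eps$. By the Chernoff bound, the points in $E$ contribute at most $0.03\eps$ to $T_2$, except with negligible probability.

Consider any other cube $I$, and put $\lambda_I=nP_S(I)$ and $q_I=P_T(I)\le2B\lambda_I/n$. The two samples are independent, so the expected contribution of $I$ to $T_2$ is
\begin{equation}\label{eq:contribution}
q_I\,\Pr\bigl(\Bin(n'-1,q_I)>M_0-1\bigr)\,\Pr(S_I\le\tau).
\end{equation}
If $\lambda_I\ge4\tau$, the last factor is at most $e^{-\lambda_I/4}$ by \eqref{eq:tails}. If $\lambda_I<4\tau$, then \eqref{eq:nlarge} gives
\[
n'q_I\le8B\tau n'/n=8M_0\kappa^{3/4}\rho/n\le8M_0\kappa^{-1/8}\le M_0/4.
\]
By \eqref{eq:tails}, the middle factor is then at most $2e^{-M_0/4}\le2e^{-\sqrt\kappa/4}$. In both cases \eqref{eq:contribution} is at most $C(B/n)e^{-c\tau}$. Summing over at most $K$ cubes and using \eqref{eq:key} gives a total of at most $Ck\eps e^{-c\tau}$. By Markov's inequality, these cubes contribute at most $0.02\eps$ except with negligible probability. Altogether $T\le0.125\eps$.\qedhere
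\end{steps}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tf}]
Intermediate results are written to fresh coordinates. Biases are supplied by the coordinate that is constantly $1$.
\begin{steps}
\item \textbf{(The first layer)}
The attention block has zero value matrices. Let $\bm\iota_j(\vx)\in\mathbb Z^d$ be the index of $I_j(\vx)$, with entries $\min\{\lfloor mb^jx_a\rfloor,mb^j-1\}$ for $1\le a\le d$. Put $m'=mb^J$. Each entry of $\bm\iota_j(\vx)$, and also its square, is a linear combination of the functions $\one(x_a\ge l/m')$ with $1\le l<m'$. For $\omega>0$,
\[
\one(x_a\ge l/m')=\sigma\Bigl(\frac{x_a-l/m'}\omega+1\Bigr)-\sigma\Bigl(\frac{x_a-l/m'}\omega\Bigr)
\quad\text{unless }x_a\in(l/m'-\omega,\,l/m').
\]
The exceptional set has volume at most $dm'\omega$, and we have $p_S\le1+L$ and $p_T\le U$. Take $\omega=\delta/(Ndm'(U+L+1))$. With probability at least $1-\delta$, none of the $N$ context inputs is exceptional. We work on this event. An MLP of width $2dm'$ then writes $\bm\iota_j$ and $\|\bm\iota_j\|_2^2$, for all $j$, exactly into every context token.

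\item \textbf{(The attention block of the second layer)}
For each $j$, use a head with query $(1-\|\bm\iota_j(\vx_i)\|_2^2,\,2\bm\iota_j(\vx_i),\,-1)$ and key $(1,\,\bm\iota_j(\vx_l),\,\|\bm\iota_j(\vx_l)\|_2^2)$. Between context tokens, its attention weight is
\[
\sigma\bigl(1-\|\bm\iota_j(\vx_i)-\bm\iota_j(\vx_l)\|_2^2\bigr)=\one\bigl(I_j(\vx_i)=I_j(\vx_l)\bigr).
\]
With value $(N+1)t_l$, this head writes $S_j(\vx_i)$. One more head, with $j=0$ and value $(N+1)(s_l-t_l)$, writes $M(\vx_i)$. Both values vanish at the query token, so it does not matter whether $\vx_*$ is exceptional.

\item \textbf{(The MLP block of the second layer)}
For integers $z$ and $a$, we have $\one(z=a)=\sigma(z-a+1)-2\sigma(z-a)+\sigma(z-a-1)$. Hence a function of an integer with $l$ nonzero values is computed by $3l$ hidden units. Consider the linear code
\[
z=M+(n'+1)\sum_{j=0}^J(\Gamma+1)^{J-j}S_j.
\]
Recall that $S_0\ge\dots\ge S_J\ge0$ and $0\le M\le n'$. If $S_0\le\Gamma$, then $z<(n'+1)(\Gamma+1)^{J+1}$ and $z$ determines $(\bm S,M)$. If $S_0>\Gamma$, then $z\ge(n'+1)(\Gamma+1)^{J+1}$ and $G(\bm S)=0$. So $G(\bm S)\one(M\le M_0)$ is a function of $z$ with at most $(n'+1)(\Gamma+1)^{J+1}$ nonzero values. Likewise, $\one(S_0\le\tau)\one(M>M_0)$ is a function of $M+(n'+1)S_0$ with at most $(n'+1)(\tau+1)$ nonzero values. The block writes their sum, which is $g(\vx_i)$.

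\item \textbf{(The third layer)}
One head, with query $1$, key $s_l-t_l$ and value $(N+1)/n'$ times the score coordinate, writes $T$ into every token. The MLP block adds
\[
\sigma(f_1)-\sigma(-f_1)+\sigma(u+f_0-f_1)-\sigma(u)
\]
to the label coordinate, which was zero at the query.
\end{steps}

There are at most $J+2$ heads per layer and $O(dJ)$ coordinates, and $J=O(\log\log\kappa)$. We have $m'\le Cn^{1/(d+\beta)}k^C\le Cn$, because $d+\beta>1$ and $k\le\log n$. We also have $(\Gamma+1)^{J+1}\le e^{C\log^2k}\le\kappa^{1/4}$ for large $C_0$. Since $\kappa\le n'$, all hidden widths are at most $CN^{5/4}$. Finally, $|G|\le\kappa^{1/16}$ and $1/\eps\le n'$, so every weight is bounded by a fixed power of $NUR/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:raw}]
The selector reads $f_0$ and $f_1$ only in its last block. It therefore suffices to compute $\eta$-approximations of the two predictors in parallel with its first two layers. We use the usual pooling argument for universality; see \citet{zaheer} and \citet{furuya}.

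The moments of degree at most $n$ determine a multiset $\{\bm v_1,\dots,\bm v_n\}$ of vectors. Indeed, by Newton's identities they determine the polynomial $\prod_i(t-\langle\bm a,\bm v_i\rangle)$ in $(t,\bm a)$, and this polynomial factors uniquely. So each predictor is a function of $\vx_*$ and finitely many empirical moments of $\gD_S$ and $\gD_T$. This function is continuous on its domain because the data space is compact. It extends to a bounded continuous function on Euclidean space by Tietze's theorem.

ReLU networks with one hidden layer approximate every continuous function uniformly on compact sets \citep{leshno}. We let the first MLP block approximate the monomials. Two extra heads in the second layer, with attention weights $t_l$ and $s_l-t_l$, average them over the two samples. The second MLP block approximates the two extended functions on a compact neighborhood of their original domain. By uniform continuity, the total error can be made at most $\eta$ on all inputs. Theorem~\ref{thm:upper} now applies, with any $R\ge1$ that bounds the two approximations.
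\end{proof}

\subsection{Limits of Selection}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of the first kind, and put $q(u)=\mathrm{Ch}_k\bigl(\frac{H+a-2u}{H-a}\bigr)$. Choose points $a=u_0<\dots<u_k=H$ with $q(u_j)=(-1)^j$. The Lagrange weights $\ell_j=\prod_{i\ne j}u_i/(u_i-u_j)$ have sign $(-1)^j$. They satisfy $\sum_j\ell_jp(u_j)=p(0)$ for every polynomial $p$ of degree at most $k$. Taking $p=1$ and $p=q$ gives $\sum_j\ell_j=1$ and
\[
\sum_j|\ell_j|=\mathrm{Ch}_k(1+2/k^2)\le\mathrm{Ch}_k(\cosh(2/k))=\cosh2<4.
\]
Thus $w=\sum_j(\ell_j)_+=1+\sum_j(\ell_j)_-$ is at most $5/2$. Let $\nu_0$ put mass $(\ell_j)_+/w$ at each $u_j$. Let $\nu_1$ put mass $(\ell_j)_-/w$ at each $u_j$ and mass $1/w$ at $0$. These measures have the required properties.
\end{proof}

In the remaining proofs, let $p_\circ(\vx)=8(x_1-1/2)_+$. This density is bounded by $4$ and is $\beta$-H\"older with constant $8$.

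\begin{proof}[Proof of Lemma~\ref{lem:priors}]
\leavevmode
\begin{steps}
\item \textbf{(The priors)}
For this proof only, set
\[
k=\bigl\lceil2\log\bigl(400(2+\kappa)^{d/\beta}\bigr)\bigr\rceil,\qquad
\gamma=\frac{2^{-d}}{d+1},\qquad a=\frac{10}{\gamma\rho},\qquad H=(k^2+1)a,
\]
and let $m=\lfloor H^{-1/\beta}/4\rfloor$ and $K=m^d$. We have $1/\rho\le H\le C\log^2(2+\rho)/\rho$ and $\rho\ge2/c_0$. So for small $c_0$ we may assume that
\[
2H+20\eps\le\tfrac1{20},\qquad m\ge H^{-1/\beta}/8,\qquad K\ge100,\qquad Ba=10\eps/\gamma\le4.
\]
Partition $[0,1/2]^d$ into $K$ cubes $I$ of side $1/(2m)$, with centers $\vx_I$. The bump $\phi_I(\vx)=(1-4m\|\vx-\vx_I\|_\infty)_+$ vanishes outside the interior of $I$ and has integral $\gamma/K$.

Independently for each cube, draw a uniform bit $\xi_I$ and then a height $u_I\sim\nu_{\xi_I}$, with $\nu_0$ and $\nu_1$ from Lemma~\ref{lem:moments}. Prior $\chi$ is the law of
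\[
p_S=\sum_Iu_I\phi_I+(1-\pi_S)p_\circ,\qquad
p_T=Ba\sum_I\one(\xi_I=\chi)\phi_I+(1-\pi_T)p_\circ.
\]
Here $\pi_S\le H$ and $\pi_T\le10\eps$ are the integrals of the two sums.

\item \textbf{(Membership in the classes)}
The function $\sum_Iu_I\phi_I$ takes values in $[0,H]$ and is $4mH$-Lipschitz. Between points at distance $t$, it changes by at most $H\min\{1,4mt\}\le H(4mt)^\beta\le t^\beta$. So $p_S$ has H\"older constant at most $9$. In the same way $p_T$ has H\"older constant at most $B+8$. Also $p_T\le4$, so both priors are supported on $\gP$.

Under prior $0$, every bump of $p_T$ lies in a cube with $u_I\ge a$, and $1-\pi_T\le2(1-\pi_S)$. Hence $p_T\le Bp_S$. Under prior $1$,
\[
P_T(p_S=0)\ge\frac{10\eps}K\,\#\{I:\xi_I=1,\ u_I=0\}.
\]
Each cube is counted independently with probability at least $1/5$. By the Chernoff bound, the count is at least $K/10$ with probability at least $1-e^{-K/40}\ge9/10$.

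\item \textbf{(Reduction to Poisson counts)}
Treat the query as an extra target point. Given the source and target counts in the $K$ cubes, the data can be generated without knowing the pair. We draw the points in $I$ with density proportional to $\phi_I$, draw the remaining points from $p_\circ$, shuffle each sample, and draw the labels. It therefore suffices to compare the laws of the counts.

We use the bound $\TV(\Bin(n,p),\Poi(np))\le p$ of \citet{barbour}. For a fixed pair, it lets us replace the total numbers of source and target points in the bumps by Poisson variables. The cost in total variation is at most $\pi_S+\pi_T\le H+10\eps$. After this replacement all counts are independent given the pair, with
\[
S_I\sim\Poi(n\gamma u_I/K),\qquad M_I\sim\Poi\bigl(\one(\xi_I=\chi)\,\mu\bigr),\qquad\mu=10\eps(n'+1)/K.
\]
Let $\Pi_\xi$ be the mixture of $\Poi(n\gamma u/K)$ over $u\sim\nu_\xi$. After averaging over prior $\chi$, the pairs $(S_I,M_I)$ are i.i.d.\ with law
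\[
\tfrac12\,\Pi_\chi\otimes\Poi(\mu)+\tfrac12\,\Pi_{1-\chi}\otimes\Poi(0).
\]
The difference between these two laws is $\frac12(\Pi_0-\Pi_1)\otimes(\Poi(\mu)-\Poi(0))$. Their distance is therefore $(1-e^{-\mu})\TV(\Pi_0,\Pi_1)$. By subadditivity over the cubes, the two laws of the original data are at distance at most
\begin{equation}\label{eq:tv}
2H+20\eps+\min\{K,20n'\eps\}\,\TV(\Pi_0,\Pi_1).
\end{equation}

\item \textbf{(Distance between the mixtures)}
The Poisson means in $\Pi_0$ and $\Pi_1$ lie in $[0,\Lambda]$, where
\[
\Lambda=n\gamma H/K\le8^dnH^{1+d/\beta}\le Cn(k^2/\rho)^{1+d/\beta}\le Cc_0k.
\]
The last step uses $n\le c_0n_*$ and $k\le C\log(2+\kappa)$. For small $c_0$ we get $\Lambda\le k/(4e)$. Expand the Poisson probabilities as
\[
e^{-\lambda}\frac{\lambda^j}{j!}=\sum_{l\ge0}\frac{(-1)^l\lambda^{j+l}}{j!\,l!}.
\]
The terms with $j+l\le k$ have equal expectations under the two mixing measures. By \eqref{eq:exptail},
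\[
\TV(\Pi_0,\Pi_1)\le\sum_{j+l>k}\frac{\Lambda^{j+l}}{j!\,l!}=\sum_{r>k}\frac{(2\Lambda)^r}{r!}\le e^{2e\Lambda-k}\le e^{-k/2}.
\]
Since $K\le\rho^{d/\beta}$ and $d/\beta\ge1$, we have $\min\{K,20n'\eps\}\le20(2+\kappa)^{d/\beta}$. By the choice of $k$, \eqref{eq:tv} is at most $1/20+1/20$.\qedhere
\end{steps}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $n\le c_0n_*$. Under the priors of Lemma~\ref{lem:priors}, the two average error probabilities of any selector sum to at least $9/10$. Pairs outside $\gP_1$ account for at most $1/10$ of the error under prior $1$. The two worst-case errors therefore sum to at least $4/5$, and one of them is at least $2/5$.

Suppose now that $n'\le c_0/\eps$. Take $p_S=p_\circ$, and compare the targets
\[
p_T=p_\circ\qquad\text{and}\qquad p_T(\vx)=(1-\eps)p_\circ(\vx)+8\eps(1/2-x_1)_+.
\]
The first pair lies in $\gP_0$ and the second in $\gP_1$. The laws of the data are within $(n'+1)\eps\le2c_0$ in total variation. For $c_0\le1/10$, the two errors again sum to at least $4/5$. All pairs used in this proof meet the additional requirements in the theorem.
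\end{proof}

\end{document}
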